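# MadaBoost: A Short Proof of the Boosting Property

Claude

*Autonomous unpublished manuscript*

**Abstract.** Domingo and Watanabe [DW00] obtained **MadaBoost** from **AdaBoost** by capping every weight at its initial value. Their main theorem is an error bound for a variant called **MB:1/2**. Its proof has two inconvenient features: (1) it uses a potential function that changes in every round, and (2) it follows this potential through six cases. We give a short proof from a tangent-line inequality for one fixed concave function. We obtain the bound with the stated constant, which is four times the constant reached by the original argument. The proof does not need the assumption that the advantages are non-increasing. It also applies to **MadaBoost** itself, as conjectured in [DW00].

## 1 Introduction

**MadaBoost** [DW00] was designed to keep the adaptivity of **AdaBoost** [FS97] while drawing its examples through a filter. The main result about it is Theorem 2 of [DW00], which concerns the variant **MB:1/2** run with advantages $\gamma_1\ge\cdots\ge\gamma_T>0$. It states that either the error falls below $\epsilon$ before round $T$, or the error after round $T$ is at most $1-2\epsilon\sum_t\gamma_t^2$. The argument given there takes several pages, and it ends with $\epsilon/2$ in place of $2\epsilon$. In this paper we prove the stated bound in about one page, without using any earlier result.

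Several later analyses are related to ours. Long and Servedio [LS08] describe **MadaBoost** by a loss that is exponential for positive margins and linear for negative ones. Kalai and Kanade [KK09] use this loss to give a short analysis of an agnostic booster. Naghibi and Pfister [NP14] use Bregman divergences to remove the monotonicity assumption for a variant of **MadaBoost**. These last two works change the step size, and their bounds on the number of rounds grow as $1/\epsilon^2$ rather than $1/\epsilon$. Closest in method is the analysis of **FilterBoost** by Bradley and Schapire [BS07], which builds on Collins, Schapire and Singer [CSS02]. It gives the rate $1/\epsilon$ without monotonicity, but for logistic weights.

Our potential is the one in [LS08, KK09], and the plan of comparing its decrease with one round of **AdaBoost** comes from [CSS02, BS07]. We add two observations. First, the potential is *concave as a function of the uncapped AdaBoost weight*. Its tangent line therefore handles all examples at once, whether or not they cross the cap. This already gives the stated bound for **MadaBoost**, and the constant $3/2$ for **MB:1/2**. Second, the tangent-line inequality has slack on the examples that stay at the cap, and this slack raises $3/2$ to $2$.

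Section 2 defines the algorithms and locates the difficulty in the known proofs. Section 3 contains the theorem and its complete proof. Section 4 treats the estimated advantages that arise in filtering, and Section 5 concludes.

## 2 Background and Our Technical Goal

### 2.1 Capped Weights: MadaBoost and MB:1/2

Let $f_*:X\to\{0,1\}$ be the target and let $D_0$ be any distribution on $X$. In the subsampling framework $D_0$ is uniform on a training set, and in the filtering framework it is the distribution of the examples. All probabilities and expectations are taken under $D_0$ unless we say otherwise. We write $\mathrm{error}(f)=\Pr\{f(x)\ne f_*(x)\}$.

Let $\mathrm{cons}(h,x)$ be $1$ if $h(x)=f_*(x)$ and $-1$ otherwise. Given weak hypotheses $h_1,\dots,h_t$ and parameters $\beta_1,\dots,\beta_t\in(0,1)$, put

$$
B_t(x)=\prod_{i=1}^t\beta_i^{\mathrm{cons}(h_i,x)},\qquad W_t=\mathbf E[\min(1,B_t)].
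$$

In particular $B_0=1$. In round $t$, the weak learner **WeakLearn** is run on the distribution

$$
D_t(x)=D_0(x)\min(1,B_{t-1}(x))/W_{t-1}.
$$

It returns a hypothesis $h_t$ whose error under $D_t$ is $\epsilon_t=1/2-\gamma_t$, where $\gamma_t>0$ is the *advantage*. The two algorithms differ only in the choice of $\beta_t$:

$$
\textbf{MadaBoost}:\ \beta_t=\sqrt{\frac{\epsilon_t}{1-\epsilon_t}},\qquad\quad
\textbf{MB:1/2}:\ \beta_t=\sqrt{\frac{\epsilon'_t}{1-\epsilon'_t}}\ \text{ with }\ \epsilon'_t=\sqrt{\epsilon_t/2}.
$$

We assume $\epsilon_t>0$, so that the weights are defined. (A perfect weak hypothesis ends the run. This trivial case is checked after the main proof.)

The combined hypothesis has $f_t(x)=1$ if $\prod_{i\le t:\,h_i(x)=1}\beta_i\le\prod_{i\le t:\,h_i(x)=0}\beta_i$, and $f_t(x)=0$ otherwise. Since $B_t(x)$ is the product for the correct label divided by the product for the wrong label,

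$$
f_t(x)\neq f_*(x)\ \Longrightarrow\ B_t(x)\ge1. \tag{1}
$$

### 2.2 Drawbacks of the Known Proofs and Our Technical Goal

The total weight $W_t$ does not record what happens to an example above the cap. For this reason, [DW00] assign such an example the potential $1+c_t\ln B_{t-1}(x)$ at the start of round $t$, where $c_t=(\beta_t^{-1}-1)/\ln\beta_t^{-1}>1$. Because $c_t$ varies, monotone advantages are needed to compare consecutive rounds. Because $c_t>1$, the potential has a corner at the cap, and each way of crossing it is estimated separately.

The potential of [LS08, KK09] has $1$ in place of $c_t$. The Taylor estimate used in [KK09], however, charges the same second-order loss to every example, however small its weight. That estimate requires the steps to shrink with $W_{t-1}$, and the steps of our two algorithms do not. Our goal is an estimate for this fixed potential that is proportional to the weight of each example.

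## 3 The Boosting Property: A New Proof

**Theorem 1** *Run* **MB:1/2** *or* **MadaBoost** *for $T$ rounds, and let $\gamma_1,\dots,\gamma_T>0$ be the advantages obtained. Then for every $\epsilon\in(0,1]$, either $\mathrm{error}(f_t)<\epsilon$ for some $t$ with $1\le t<T$, or*

$$
\mathrm{error}(f_T)\ \le\ 1-\sum_{t=1}^T2\epsilon\gamma_t^2 .
$$

Theorem 2 of [DW00] is the case of **MB:1/2** with non-increasing advantages and $D_0$ uniform on a sample. If every advantage is at least $\gamma$, the theorem shows that the error falls below $\epsilon$ within $\lceil 1/(2\epsilon\gamma^2)\rceil$ rounds.

For the proof, define

$$
\phi(z)=\begin{cases}z,&0<z\le1,\\ 1+\ln z,&z\ge1.\end{cases}
$$

Its derivative $\phi'(z)=\min(1,1/z)$ is non-increasing, so $\phi$ is concave. Put

$$
\Phi_t=\mathbf E[\phi(B_t)],\qquad P_t=\Pr\{B_t\ge1\},\qquad A_t=\Pr\{B_{t-1}\ge1\text{ and }B_t\ge1\}.
$$

Then $\Phi_0=P_0=1$, and by (1),

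$$
\mathrm{error}(f_t)\ \le\ P_t\ \le\ W_t\ \le\ \Phi_t. \tag{2}
$$

When we discuss a single round, we drop the subscript from $\beta_t$ and $\gamma_t$, and we write

$$
g=(1-\beta)\left(1-\epsilon_t-\epsilon_t/\beta\right).
$$

This is the mean of $1-\beta^{\mathrm{cons}(h_t,x)}$ under $D_t$.

**Lemma 2** *For any choice of $\beta\in(0,1)$ in round $t$,*

$$
\Phi_{t-1}-\Phi_t\ \ge\ g\,W_{t-1}+\tfrac12(1-\beta)^2A_t .
$$

**Proof.** Let $z=B_{t-1}(x)$ and $b=\beta^{\mathrm{cons}(h_t,x)}$, so that $B_t(x)=zb$. Since $\phi$ lies below its tangent at $z$,

$$
\phi(z)-\phi(zb)\ \ge\ \phi'(z)(z-zb)\ =\ \min(1,z)(1-b). \tag{3}
$$

By the definition of $D_t$, the right side has expectation $gW_{t-1}$. When $z\ge1$ and $zb\ge1$, the left side exceeds the right side by $b-1-\ln b$. With $y=1-\beta$, this excess is $\sum_{k\ge2}y^k/k$ for $b=\beta$ and $\sum_{k\ge2}(1-1/k)y^k$ for $b=1/\beta$. Both sums are at least $y^2/2$. □

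The next lemma is all that we need to know about the parameter of **MB:1/2**.

**Lemma 3** *For* **MB:1/2** *we have $1-\beta\ge\gamma$ and $g\ge\frac32\gamma(1-\beta)$.*

**Proof.** Let $s=\sqrt{1-2\gamma}$, so that $\epsilon_t=s^2/2$ and $\beta^2=s/(2-s)$. Then

$$
0\ \le\ \beta^2-s^2\ =\ \frac{s(1-s)^2}{2-s}\ \le\ \frac{(1+s)^2}{4}(1-s)^2\ =\ \gamma^2 .
$$

As $s^2+\gamma^2=(1-\gamma)^2$, this gives $s\le\beta\le1-\gamma$. Hence $\epsilon_t/\beta\le s/2\le(1-\gamma)/2$, and so $1-\epsilon_t-\epsilon_t/\beta\ge\frac32\gamma$. □

**Proof of Theorem 1.** Suppose that the first alternative fails. By (2) and $P_0=1$, we have $P_t\ge\epsilon$ for $0\le t<T$.

For **MadaBoost**, $g=1-\sqrt{1-4\gamma^2}\ge2\gamma^2$. By Lemma 2, round $t$ lowers the potential by at least $2\epsilon\gamma_t^2$, and the bound follows from (2).

For **MB:1/2**, fix a round $t$ and put $\kappa=\min(\gamma^2/2,\ \beta g)$. Note that $0\le\kappa\le\beta g\le\beta$. By Lemma 3,

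$$
g+\gamma^2/2\ge2\gamma^2\qquad\text{and}\qquad g+\beta g\ge\tfrac32\gamma(1-\beta^2)\ge\tfrac32\gamma^2(2-\gamma)\ge2\gamma^2,
$$

so $g+\kappa\ge2\gamma^2$. Lemmas 2 and 3 also give

$$
\Phi_{t-1}-\Phi_t\ \ge\ gW_{t-1}+\kappa A_t. \tag{4}
$$

If one of $B_{t-1}(x)$ and $B_t(x)$ is at least $1$, then the other is at least $\beta$. Therefore

$$
W_{t-1}\ge P_{t-1}+\beta(P_t-A_t),\qquad W_t\ge P_t+\beta(P_{t-1}-A_t), \tag{5}
$$

where both differences in parentheses are nonnegative.

For $t<T$, insert the first inequality of (5) into (4) and use $\beta g\ge\kappa$. This gives

$$
\Phi_{t-1}-\Phi_t\ \ge\ gP_{t-1}+\kappa P_t\ \ge\ 2\epsilon\gamma_t^2 .
$$

For $t=T$, the second inequality of (5) and $\Phi_T\ge W_T$ give $\Phi_T-P_T\ge\kappa(P_{T-1}-A_T)$. Adding this to (4), we get

$$
\Phi_{T-1}-P_T\ \ge\ (g+\kappa)P_{T-1}\ \ge\ 2\epsilon\gamma_T^2 .
$$

The sum of these $T$ inequalities is $1-P_T\ge\sum_{t=1}^T2\epsilon\gamma_t^2$, and (2) finishes the proof. □

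(If the run ends with $\epsilon_T=0$, then $\beta_T=0$ and $f_T=h_T$ has error $0$. The first $T-1$ rounds give $1-\sum_{t<T}2\epsilon\gamma_t^2\ge\Phi_{T-1}\ge\epsilon\ge2\epsilon\gamma_T^2$, so the bound still holds.)

We add two remarks. First, $A_t$, $\kappa$ and (5) serve only to reach the constant $2$ for **MB:1/2**. Without them, the tangent-line inequality (3) and the bound $g\ge\frac32\gamma^2$ give, for both algorithms,

$$
\mathrm{error}(f_T)\ \le\ W_T\ \le\ 1-\tfrac32\sum_{t=1}^T\gamma_t^2\,W_{t-1}.
$$

This is the estimate that the argument of [DW00] establishes, with $3/2$ in place of their $1/2$.

Second, the constant $2$ cannot be reached just by improving the coefficient of $W_{t-1}$ in Lemma 2. In the first round of **MB:1/2** we have $W_0=1$, and the potential drops by exactly $(\frac12+\gamma)(1-\beta)+(\frac12-\gamma)\ln\beta$. As $\gamma\to0$ we have $\beta=1-\gamma+\mathcal O(\gamma^3)$, so this drop is $(\frac74+o(1))\gamma^2$. This is why the proof uses both $P_{t-1}$ and $P_t$.

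## 4 Using the Proof with Filtering

Since $D_0$ is arbitrary, Theorem 1 also bounds the generalization error in the filtering framework. There, however, $\beta_t$ has to be computed from an estimate of $\gamma_t$. Lemma 2 holds for every $\beta$, so it covers this situation too.

**Corollary 4** *Suppose that either algorithm computes $\beta_t$ from a number $\widetilde\gamma_t\in[\gamma_t/4,\gamma_t]$ in place of $\gamma_t$, and that $W_{t-1}\ge\epsilon$ for $1\le t\le T$. Then*

$$
\mathrm{error}(f_T)\ \le\ W_T\ \le\ 1-\tfrac38\,\epsilon\sum_{t=1}^T\gamma_t^2 .
$$

**Proof.** Fix a round and its $\beta$, and view $g$ as a function of the advantage:

$$
g(u)=u(\beta^{-1}-\beta)-\frac{(1-\beta)^2}{2\beta}.
$$

The ratio $g(u)/u$ increases for $u>0$. By Section 3, $g(\widetilde\gamma)\ge\frac32\widetilde\gamma^2$ for both algorithms. Hence $g(\gamma)\ge\frac32\gamma\widetilde\gamma\ge\frac38\gamma^2$. Now sum Lemma 2 over the rounds and apply (2). □

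The corresponding bound in Theorem 5(2) of [DW00] has the constant $1/8$. We refer to that paper for the sampling procedures and their cost.

## 5 Concluding Remarks

The boosting property of **MadaBoost** rests on one fact: the capped weight $\min(1,z)$ equals $z\phi'(z)$ for a concave function $\phi$ of the **AdaBoost** weight $z$. The choice $\phi(z)=z$ gives the usual analysis of **AdaBoost**, where the tangent-line inequality is an equality. The choice $\phi(z)=\ln(1+z)$ gives the logistic estimate of [CSS02, BS07].

We have not improved the order $1/(\epsilon\gamma^2)$ of the number of rounds. The potential falls in proportion to $W_t$, and this gives a geometric rate only while $W_t$ remains comparable to $\Phi_t$.

## References

[BS07] J.K. Bradley and R.E. Schapire, FilterBoost: Regression and classification on large datasets, in *Advances in Neural Information Processing Systems 20*, 185–192, 2007.

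[CSS02] M. Collins, R.E. Schapire, and Y. Singer, Logistic regression, AdaBoost and Bregman distances, *Machine Learning*, 48:253–285, 2002.

[DW00] C. Domingo and O. Watanabe, MadaBoost: A modification of AdaBoost, Technical Report TR-C138, Dept. of Mathematical and Computing Sciences, Tokyo Institute of Technology. Conference version in *Proc. of the 13th Annual Conference on Computational Learning Theory*, 2000. Theorem numbers and constants above refer to the technical report.

[FS97] Y. Freund and R.E. Schapire, A decision-theoretic generalization of on-line learning and an application to boosting, *J. Comput. Syst. Sci.*, 55(1):119–139, 1997.

[KK09] A.T. Kalai and V. Kanade, Potential-based agnostic boosting, in *Advances in Neural Information Processing Systems 22*, 2009.

[LS08] P.M. Long and R.A. Servedio, Random classification noise defeats all convex potential boosters, in *Proc. of the 25th International Conference on Machine Learning*, 2008.

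[NP14] T. Naghibi and B. Pfister, A boosting framework on grounds of online learning, in *Advances in Neural Information Processing Systems 27*, 2014. arXiv:1409.7202.
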